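# Worst-Case Optimality of Constant Step Lengths in an Outer Approximation Projection Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much can be gained by varying the step lengths in the projection method that replaces convex constraints by their linearizations. We assume that the function is monotone, the metric is fixed, and the Lagrangian map at an optimal multiplier is strongly monotone and Lipschitz continuous, with condition number $\kappa$. For each $N$, we construct problems with convex quadratic constraints whose first $N$ iterates do not depend on the step lengths. They show that the worst-case relative error after $N$ iterations is exactly $\rho^N$, where $\rho^2=(1+\sqrt{1-\kappa^{-2}})/2$, even if the step lengths are chosen with full knowledge of the problem. A constant step length attains this value. For convex minimization, the worst-case number of iterations needed for relative error $\varepsilon$ is asymptotic to $\frac32\kappa\ln(1/\varepsilon)$ as $\kappa\to\infty$ and $\varepsilon\to0$. Its order does not change if all earlier linearizations are kept.

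**Keywords:** variational inequality, projection method, outer approximation, step length, lower bound

**AMS classification:** 65K15, 90C33, 90C60

## 1 Introduction

This paper concerns a monotone variational inequality over a set defined by finitely many smooth convex constraints. The outer approximation projection method takes a forward step and projects the result onto the polyhedron obtained by linearizing the constraints at the current iterate. We ask how fast this method can be made by a good choice of step lengths.

Methods of this kind were developed by Fukushima [1, 2] and by Taji and Fukushima [3]. Lu and Singh [4] proved local linear convergence with a constant step length, when the linear independence constraint qualification (LICQ) holds and the Jacobian matrix is positive definite at the solution. Their best convergence factor is $(1-\kappa^{-2})^{1/2}$, where $\kappa$ is a condition number of the Jacobian matrix of the Lagrangian map. They found their bound on the step length conservative in experiments, and suggested that longer steps can save iterations. Related methods were analyzed globally, with sublinear rates, by Zhang, He and Muehlebach [5] and by Yao et al. [6].

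For minimization problems, there is good reason to expect a gain from long steps. Young [7] showed that Chebyshev steps reduce the iteration count of the gradient method on quadratics from order $\kappa\ln(1/\varepsilon)$ to order $\sqrt\kappa\ln(1/\varepsilon)$. Altschuler and Parrilo [8] obtained order $\kappa^{0.786\ldots}\ln(1/\varepsilon)$ for all smooth strongly convex functions, and Bok and Altschuler [9] extended this to the gradient method with exact projections. Liu and Ye [10] and Jeong and Hong [11] showed that the exponent is optimal for predetermined steps. With linearized constraints and a strongly convex objective, Zhang and Lan [12] reached order $\sqrt\kappa\ln(1/\varepsilon)$ by adding momentum, and proved a matching lower bound for first-order methods. To our knowledge, the lower bounds in [10–12] are the strongest that apply to the method of [4] on minimization problems. They leave room for a polynomial gain from the step lengths alone.

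We show that there is no such gain in the worst case over problems whose Lagrangian map has global condition number $\kappa$. We find the exact worst-case factor for variational inequalities, for minimization with a quadratic Lagrangian, and for minimization in which the constraints with positive multipliers are affine. In each case a constant step length is optimal. The lower bounds hold for all step lengths at once, so they also cover adaptive and random rules. For minimization, the order $\kappa\ln(1/\varepsilon)$ persists when all earlier linearizations are kept.

The problems that give these bounds satisfy all hypotheses of [4], but they depend on the number of iterations. The results therefore concern guarantees that are uniform over a class, and not the asymptotic rate on one fixed nondegenerate problem.

The construction was suggested by [4, Example 4.1], where a thousand different step lengths give the same iteration count. A projection that lands on a corner of the polyhedron can be insensitive to the step length, and we arrange for this to happen along a slowly convergent sequence. Kuruzov, Dorofeev and Gasnikov [13] also force a family of methods onto one trajectory, in the different setting of unconstrained subspace minimization. Our sequences adapt the zigzag of steepest descent [14] and the chain construction in [15, Section 2.1]. As in [12], our upper bounds weight the linearized constraints by an optimal multiplier.

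Section 2 states the algorithm and the assumptions. Section 3 proves the upper and lower bounds, and Section 4 gives explicit examples in the plane.

## 2 The Algorithm

Let $F:\mathbb R^n\to\mathbb R^n$ be a monotone $C^1$ function, let $g_1,\dots,g_m$ be convex $C^2$ functions on $\mathbb R^n$, and let $S:=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$. We allow $m=0$. With $N_S(x)$ denoting the normal cone, the problem is to solve
$$0\in F(x)+N_S(x).\tag{1}$$
For $x'\in\mathbb R^n$, put
$$S(x'):=\{x\mid g_i(x')+\langle\nabla g_i(x'),x-x'\rangle\le0,\ i=1,\dots,m\}.$$
This polyhedron contains $S$. We write $\Pi_C$ for the Euclidean projector onto a closed convex set $C$.

**Algorithm.**

*Step 0.* Take a starting point $x_0$, and set $k:=0$.

*Step 1.* Select $t_k\ge0$ in any manner, and compute
$$x_{k+1}=\Pi_{S(x_k)}(x_k-t_kF(x_k)).\tag{2}$$

*Step 2.* Increase $k$ by one and return to Step 1.

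The method in [4] allows a fixed symmetric positive definite matrix $D$ to define the metric. It reduces to (2) in the variable $D^{1/2}x$, with $F$ replaced by $D^{-1/2}F$.

By the *algorithm with memory* we mean (2) with $S(x_k)$ replaced by any closed convex set $C_k$ such that
$$S(x_0)\cap\dots\cap S(x_k)\subset C_k\subset S(x_k).$$
This includes every rule for keeping or discarding earlier linearizations.

We assume that there is a Karush–Kuhn–Tucker (KKT) pair $(x^*,\lambda^*)$. That is, $x^*\in S$, $\lambda^*\ge0$, and the functions
$$G:=\sum_{i=1}^m\lambda_i^*g_i,\qquad H:=F+\nabla G$$
satisfy $G(x^*)=0$ and $H(x^*)=0$. We call $H$ the *Lagrangian map*. Fix $0<\mu\le L$ and write $\kappa:=L/\mu$.

**Definition 2.1.** *The class $\mathcal V$ consists of all such problems, for all $n$ and $m$, in which*
$$\langle H(x)-H(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|H(x)-H(y)\|\le L\|x-y\|$$
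*for all $x,y\in\mathbb R^n$. The class $\mathcal G\subset\mathcal V$ consists of those in which $F$ is a gradient. The classes $\mathcal Q\subset\mathcal G$ and $\mathcal A\subset\mathcal G$ consist of those in which $H$ is affine and $G$ is affine, respectively.*

When $H$ is affine, the best values of $\mu$ and $L$ are the two constants in [4, Theorem 3.2]. In the class $\mathcal A$, the difference $H-F$ is constant, so $\mu$ and $L$ are constants of the objective function itself.

From now on we translate coordinates so that $x^*=0$. Define
$$\Phi(x):=\int_0^1\langle H(sx),x\rangle\,ds.$$
In the class $\mathcal G$ we have $\nabla\Phi=H$. Monotonicity gives $\langle F(x),x\rangle\ge\langle F(sx),x\rangle$ for $s\in[0,1]$, and hence
$$\langle F(x),x\rangle+G(x)\ge\Phi(x)\ge\frac\mu2\|x\|^2.\tag{3}$$
The left side is nonpositive at any solution of (1), so $0$ is the only solution. The next lemma is the source of all our upper bounds.

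**Lemma 2.1.** *Consider a problem in $\mathcal V$. Let $x\in\mathbb R^n$, let $t\ge0$, let $C$ be a closed convex set with $S\subset C\subset S(x)$, and let $w=\Pi_C(x-tF(x))$. Then*
$$\|w\|^2-\langle x-tH(x),w\rangle\le t\big(\langle\nabla G(x),x\rangle-G(x)\big)\le t\big(\langle H(x),x\rangle-\Phi(x)\big).\tag{4}$$

*Proof.* Since $0\in C$, we have $\langle w-x+tF(x),w\rangle\le0$. Since $w\in S(x)$ and $\lambda^*\ge0$, we have $G(x)+\langle\nabla G(x),w-x\rangle\le0$. Adding $t$ times the latter inequality to the former gives the first part of (4). The second part follows from (3). $\square$

## 3 Worst-Case Convergence

We first find what constant step lengths achieve, and then show that other step lengths cannot do better. Define
$$q:=\sqrt{1-\kappa^{-2}},\qquad\sigma:=\frac{\kappa-1}{\kappa+1},$$
$$\rho_{\mathcal V}:=\sqrt{\frac{1+q}2},\qquad\rho_{\mathcal Q}:=\frac{\sigma+\sqrt{\sigma^2+8}}4,\qquad\rho_{\mathcal A}:=\sigma.$$
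The number $\rho_{\mathcal Q}$ lies in $[1/\sqrt2,1)$. It is the positive root of $2\rho^2-\sigma\rho-1=0$, or equivalently of
$$\mu(1+\rho)(2\rho-1)-L(1-\rho)(2\rho+1)=0.\tag{5}$$
At $\rho=1-2/(3\kappa)$, the left side of (5) equals $\mu(6\rho+5)(\rho-1)/3<0$. Therefore
$$\rho_{\mathcal Q}>1-\frac2{3\kappa}.\tag{6}$$

**Theorem 3.1.** *Run the algorithm, with or without memory, from any $x_0$ and with $t_k=t$ for all $k$.*

*(a) In $\mathcal V$, the choice $t=(1-q)/\mu$ gives $\|x_k\|\le\rho_{\mathcal V}^k\|x_0\|$.*

*(b) In $\mathcal Q$, the choice $t=\dfrac{2\rho_{\mathcal Q}(1+\rho_{\mathcal Q})}{(1+2\rho_{\mathcal Q})L}$ gives $\|x_k\|\le\sqrt2\,\rho_{\mathcal Q}^k\|x_0\|$.*

*(c) In $\mathcal G$, the choice $t=4/(3L+\sqrt{\mu L})$ gives*
$$\|x_k\|\le\sqrt2\Big(1-\frac4{3\kappa+6\sqrt\kappa+7}\Big)^{k/2}\|x_0\|.$$

*(d) In $\mathcal A$, the choice $t=2/(\mu+L)$ gives $\|x_k\|\le\rho_{\mathcal A}^k\|x_0\|$.*

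*Proof.* Write $x=x_k$ and $w=x_{k+1}$. If $x=0$, then (4) gives $w=0$, so suppose that $x\ne0$.

(a) Put
$$A:=1-t\mu+t^2L^2,\qquad u:=t\big(2\langle H(x),x\rangle/\|x\|^2-\mu\big).$$
Then $\|x-tH(x)\|^2\le(A-u)\|x\|^2$ and $t\mu\le u\le A$. By (3) and (4), the ratio $\omega:=\|w\|/\|x\|$ satisfies $\omega^2-\sqrt{A-u}\,\omega\le u/2$. It follows that
$$2\omega\le\sqrt{A-u}+\sqrt{A+u}\le\sqrt{1-2t\mu+t^2L^2}+\sqrt{1+t^2L^2},$$
because the middle expression decreases in $u$ on $[0,A]$. For the stated $t$ we have $t\mu=1-q$ and $t^2L^2=(1-q)/(1+q)$. The last two radicands are then $2q^2/(1+q)$ and $2/(1+q)$, so $\omega\le\rho_{\mathcal V}$.

(b) Write $\rho=\rho_{\mathcal Q}$. Here $H(x)=Mx$ for a symmetric matrix $M$ with eigenvalues $\eta_i\in[\mu,L]$. In an orthonormal eigenbasis, (4) reads
$$\sum_i(w^i)^2\le\sum_i\Big((1-t\eta_i)x^iw^i+\frac{t\eta_i}2(x^i)^2\Big).\tag{7}$$
The function $\rho(t\eta-1)+t\eta/2$ increases in $\eta$ and equals $\rho^2$ at $\eta=L$. The function $\rho(1-t\eta)+t\eta/2$ decreases in $\eta$ and, by (5), equals $\rho^2$ at $\eta=\mu$. Thus $c_i:=|1-t\eta_i|$ satisfies $\rho c_i+t\eta_i/2\le\rho^2$, and in particular $c_i\le\rho$. Inserting $2|x^iw^i|\le\rho(x^i)^2+(w^i)^2/\rho$ in (7), we obtain
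$$\sum_i\Big(1-\frac{c_i}{2\rho}\Big)(w^i)^2\le\rho^2\sum_i\Big(1-\frac{c_i}{2\rho}\Big)(x^i)^2.$$
The weights lie in $[1/2,1]$ and do not depend on $k$, which proves (b).

(c) Put $p:=H(x)$, $d:=w-x$ and $E:=\|\cdot\|^2+t\Phi$. Inequality (4) gives
$$\|w\|^2-\|x\|^2+\|d\|^2+2t\langle p,d\rangle+2t\Phi(x)\le0.$$
Add $t$ times the inequality $\Phi(w)-\Phi(x)-\langle p,d\rangle-L\|d\|^2/2\le0$, and complete the square in $d$. This yields
$$E(w)-E(x)\le-\Big(1-\frac{tL}2\Big)\|d\|^2-t\langle p,d\rangle-2t\Phi(x)\le-2tW,\tag{8}$$
where
$$W:=\Phi(x)-(1-\delta)\frac{\|p\|^2}{2L},\qquad\delta:=1-\frac{tL}{4-2tL}=\frac1{1+\sqrt\kappa}.$$
Next, the Lipschitz continuity of $\nabla\Phi$ and (3) imply
$$\Phi(x)-\frac{\|p\|^2}{2L}\ge\Phi(x-p/L)\ge\frac\mu2\|x-p/L\|^2.$$
Hence $W\ge\delta\Phi(x)$ and $2W\ge\mu\|x-p/L\|^2+\delta L\|p/L\|^2$. By the triangle and Cauchy–Schwarz inequalities, the second bound gives $\|x\|^2\le2W(1/\mu+1/(\delta L))$. Consequently $E(x)\le2tWB$, with
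$$B:=\frac1{t\mu}+\frac1{\delta tL}+\frac1{2\delta}=\frac{3\kappa+6\sqrt\kappa+6+\kappa^{-1/2}}4\le\frac{3\kappa+6\sqrt\kappa+7}4.$$
Now (8) gives $E(w)\le(1-1/B)E(x)$. Since $\|x\|^2\le E(x)\le2\|x\|^2$ for every $x$, part (c) follows.

(d) Here $G$ is linear, so the middle term of (4) vanishes and $\|w\|\le\|x-t\nabla\Phi(x)\|$. The right side is at most $\sigma\|x\|$, by the classical estimate for a gradient step of length $2/(\mu+L)$ [15, Theorem 2.1.15]. $\square$

We turn to the lower bounds. Equation (2) holds exactly when $x_{k+1}\in S(x_k)$ and the vector
$$(x_k-x_{k+1})+t_k(-F(x_k))$$
is normal to $S(x_k)$ at $x_{k+1}$. If both vectors in parentheses are normal there, the step length has no effect. The following lemma produces this situation along a prescribed sequence, using only constraints that are inactive at the solution.

**Lemma 3.1.** *Consider a problem in $\mathcal V$ and linearly independent points $x_0,\dots,x_N$. For $k<N$, put $a_k:=x_k-x_{k+1}$ and $b_k:=-F(x_k)$, and suppose that*
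$$x_{k+1}\in S(x_k),\qquad\langle a_k,x_{k+1}\rangle>0,\qquad\langle b_k,x_{k+1}\rangle>0.\tag{9}$$
*Then one can add $2N$ convex quadratic constraints, all inactive at $0$, so that the algorithm started at $x_0$ generates $x_1,\dots,x_N$ for all step lengths. The solution and the functions $G$ and $H$ are unchanged. The conclusion also holds for the algorithm with memory if, in addition,*
$$x_l\in S(x_k),\qquad\langle a_k,x_l-x_{k+1}\rangle\le0,\qquad\langle b_k,x_l-x_{k+1}\rangle\le0\qquad(k<l\le N).\tag{10}$$

*Proof.* Choose linear functionals $\varphi_0,\dots,\varphi_N$ with $\varphi_i(x_i)=1$ and $\varphi_i(x_j)=0$ for $j\ne i$. For each $k<N$ and each $c\in\{a_k,b_k\}$, add the constraint
$$g_{k,c}(x):=\langle c,x-x_{k+1}\rangle+K\sum_{i\ne k}\varphi_i(x)^2\le0.$$
Here $K>0$ exceeds all of the finitely many numbers $\langle c,x_l-x_{k+1}\rangle$. By (9), $g_{k,c}(0)<0$. Giving the new constraints zero multipliers, we obtain a KKT pair with the same $G$ and $H$. Let $\hat S(\cdot)$ denote the linearized sets of the new problem.

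The linearization of $g_{k,c}$ at $x_j$ is
$$x\mapsto\begin{cases}\langle c,x-x_{k+1}\rangle,&j=k,\\ \langle c,x-x_{k+1}\rangle+K(2\varphi_j(x)-1),&j\ne k.\end{cases}$$
In the first case it vanishes at $x_{j+1}$. In the second case it is negative at every $x_l$ with $l\ne j$. Together with (9), this shows that $x_{k+1}\in\hat S(x_k)$ for all $k<N$. The first case also shows that $a_k$ and $b_k$ are normal to $\hat S(x_k)$ at $x_{k+1}$. So is $a_k+tb_k$ for every $t\ge0$, and therefore $x_{k+1}$ is the projection of $x_k-tF(x_k)$ onto $\hat S(x_k)$.

Under (10), the same formulas show that $x_{k+1}\in\hat S(x_j)$ for all $j\le k$. Thus $x_{k+1}\in C_k\subset\hat S(x_k)$, and $x_{k+1}$ is also the projection onto $C_k$. $\square$

We can now prove the main result.

**Theorem 3.2.** *Let $\mathcal C$ be one of $\mathcal V,\mathcal Q,\mathcal A$, let $0<r_0<\rho_{\mathcal C}$, and let $N\ge1$. There are a problem in $\mathcal C$, with $n=N+4$ and $m=2N+1$, and a point $x_0\ne0$ with the following properties.*

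*(i) The function $F$ is affine with a positive definite Jacobian matrix, and each $g_i$ is a convex polynomial of degree at most two. Exactly one constraint is active at the solution, and it has a nonzero gradient and a positive multiplier.*

*(ii) The iterates $x_1,\dots,x_N$ of (2) are the same for all $t_0,\dots,t_{N-1}\ge0$.*

*(iii) $\|x_k\|\ge r_0^k\|x_0\|$ for $k=0,\dots,N$.*

*Moreover, $x_0$ can be taken arbitrarily close to the solution by changing only the inactive constraints.*

*Proof.* Fix $r\in(r_0,\rho_{\mathcal C})$. We first construct $2\times2$ matrices $M$ and $P$, and vectors $v_k\in\mathbb R^2$ with $\|v_k\|=r^k\|v_0\|>0$, such that
$$\langle v_k-v_{k+1},v_{k+1}\rangle>0,\qquad\langle Mv_k,v_{k+1}\rangle<\tfrac12\langle Pv_k,v_k\rangle.\tag{11}$$
In each case $M$ will be $\mu$-strongly monotone with norm $L$, the matrix $P$ will be symmetric positive semidefinite, and $M-P$ will be positive definite.

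For $\mathcal C=\mathcal V$, identify $\mathbb R^2$ with $\mathbb C$. Let $\alpha:=\arccos(\mu/L)$ and $\theta:=\pi/4-\alpha/2$. Then
$$\cos\theta=\rho_{\mathcal V},\qquad2\cos\theta\cos(\alpha+\theta)=\cos\alpha.$$
Let $M$ be multiplication by $Le^{\mathrm i\alpha}$, let $P:=\beta\mu I$ with $r/\rho_{\mathcal V}<\beta<1$, and let $v_k:=r^ke^{-\mathrm ik\theta}$. After division by $r^{2k}$, the inequalities (11) become $r\cos\theta>r^2$ and $rL\cos(\alpha+\theta)<\beta\mu/2$. Both hold, since $L\cos(\alpha+\theta)=\mu/(2\rho_{\mathcal V})$.

For the other two classes, let
$$M:=\operatorname{diag}(\mu,L),\qquad P:=\beta M,\qquad v_k:=r^k\big(\sqrt{1+c},\,(-1)^k\sqrt{1-c}\big).$$
Now (11) is equivalent to
$$r<c,\qquad2r(c-\sigma)<\beta(1-\sigma c).$$
For $\mathcal C=\mathcal Q$, take $c=\rho_{\mathcal Q}$, so that $2c(c-\sigma)=1-\sigma c>0$, and take $r/c<\beta<1$. For $\mathcal C=\mathcal A$, take $\beta=0$ and $r<c<\sigma$.

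Next, write $x=(z,h,\xi)\in\mathbb R^2\times\mathbb R\times\mathbb R^{N+1}$, and consider the problem given by
$$F(x):=\big((M-P)z,\ \mu h-1,\ \mu\xi\big),\qquad g_1(x):=h+\tfrac12\langle Pz,z\rangle.$$
The origin is a KKT point with multiplier $1$, and $H(x)=(Mz,\mu h,\mu\xi)$. This problem belongs to $\mathcal C$ and satisfies (i).

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Put $h_0:=0$ and
$$h_{k+1}:=\tfrac12\langle Pv_k,v_k\rangle-\langle Pv_k,v_{k+1}\rangle.$$
For $s>0$, define the linearly independent points
$$x_k:=(sv_k,\ s^2h_k,\ s^2e_k),\qquad k=0,\dots,N.$$
The linearization of $g_1$ at $x_k$ vanishes at $x_{k+1}$, so $x_{k+1}\in S(x_k)$. As $s\to0$,
$$\begin{aligned}\langle x_k-x_{k+1},x_{k+1}\rangle&=s^2\langle v_k-v_{k+1},v_{k+1}\rangle+O(s^4),\\ \langle F(x_k),x_{k+1}\rangle&=s^2\big(\langle Mv_k,v_{k+1}\rangle-\tfrac12\langle Pv_k,v_k\rangle\big)+O(s^4),\end{aligned}$$
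and $\|x_k\|/\|x_0\|\to r^k$. By (11), both (9) and (iii) hold for all sufficiently small $s$. Lemma 3.1 supplies the remaining $2N$ constraints and gives (ii). Finally, $x_0\to0$ as $s\to0$, while $F$ and $g_1$ do not depend on $s$. $\square$

To combine the two theorems, define the worst-case relative error of (2) when the step lengths are chosen with full knowledge of the problem:
$$R_N(\mathcal C):=\sup_{\text{problem in }\mathcal C,\ x_0\ne0}\ \ \inf_{t_0,\dots,t_{N-1}\ge0}\ \frac{\|x_N\|}{\|x_0\|}.$$

**Corollary 3.1.** *For every $N\ge1$,*
$$R_N(\mathcal V)=\rho_{\mathcal V}^N,\qquad R_N(\mathcal A)=\rho_{\mathcal A}^N,\qquad\rho_{\mathcal Q}^N\le R_N(\mathcal Q)\le\sqrt2\,\rho_{\mathcal Q}^N.$$
*For $0<\varepsilon<1$, the least $N$ with $R_N(\mathcal G)\le\varepsilon$ satisfies*
$$\Big(\frac{3\kappa}2-1\Big)\ln\frac1\varepsilon\le N\le\Big\lceil\frac{3\kappa+6\sqrt\kappa+7}2\,\ln\frac{\sqrt2}\varepsilon\Big\rceil.$$
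*All the upper bounds are achieved by constant step lengths that depend only on $\mu$ and $L$.*

*Proof.* The upper bounds follow from Theorem 3.1. For the lower bounds, let $r_0\uparrow\rho_{\mathcal C}$ in Theorem 3.2; if $\rho_{\mathcal C}=0$ there is nothing to prove. For $\mathcal G$, use also $\mathcal Q\subset\mathcal G$, inequality (6), and $-\ln(1-u)\le u/(1-u)$ for $0<u<1$. $\square$

For large $\kappa$ we have $1-\rho_{\mathcal V}\sim1/(8\kappa^2)$, whereas the local factor $q$ of [4] satisfies $1-q\sim1/(2\kappa^2)$. A guarantee that is uniform over $\mathcal V$ thus costs about four times as many iterations as the local estimate, whatever the step lengths. At $\kappa=1$, the local factor is $0$ and the uniform factor is $1/\sqrt2$.

Multiplying the added constraints by small positive numbers changes no iterate. The lower bounds therefore remain valid if the Hessians of all inactive constraints are required to be small.

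The proof of Theorem 3.2 relies on the algorithm discarding earlier linearizations. The next theorem shows that keeping them does not improve the order in $\kappa$.

**Theorem 3.3.** *Let $\kappa>8$ and $N\ge1$. There is a problem in $\mathcal A$, with $n=N+1$, a linear function $F$, and $2N$ convex quadratic constraints inactive at the solution, that has the following property. From some $x_0\ne0$, the algorithm with memory generates the same points $x_1,\dots,x_N$ for all choices of $t_k\ge0$ and $C_k$, and*
$$\|x_k\|\ge(1-8/\kappa)^k\|x_0\|,\qquad k=0,\dots,N.\tag{12}$$

*Proof.* Put $r:=(\kappa-5)/(\kappa+3)$, so that $1-8/\kappa<r<1$. Let $e_0,\dots,e_N$ be the standard basis, and put $e_{N+1}:=0$. The vectors
$$y_k:=\sum_{i=k}^{N-1}r^ie_i+\frac{r^N}{\sqrt{1-r^2}}\,e_N,\qquad k=0,\dots,N,$$
form a basis, and $\langle y_k,y_l\rangle=r^{2l}/(1-r^2)$ for $k\le l$.

Define linear maps $U$ and $V$ by $Uy_k=r^ke_k$ and $Ve_k=e_k-e_{k+1}$. Then $Ue_k=e_k-re_{k+1}$ for $k<N$, and $Ue_N=\sqrt{1-r^2}\,e_N$. Hence $\|U\|\le1+r$ and $\|V\|\le2$. The eigenvalues of the symmetric matrix
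$$M:=I+\frac{(VU)^TVU}{1-r^2}$$
therefore lie between $1$ and $1+4(1+r)/(1-r)=\kappa$. Since $VUy_k=r^k(e_k-e_{k+1})$, we have
$$\langle My_k,y_{k+1}\rangle=\frac{r^{2k+2}-r^{2k+1}}{1-r^2}<0,\qquad\langle My_k,y_l\rangle=\frac{r^{2l}}{1-r^2}>0\quad(l\ge k+2).\tag{13}$$

Start from the unconstrained problem with $F(x)=\mu Mx$, which belongs to $\mathcal A$. Set $x_k:=y_k+\gamma(e_0+\dots+e_N)$. For small $\gamma>0$, these points are linearly independent and satisfy (12), and the strict signs in (13) persist with $x$ in place of $y$. Those signs give the conditions on $b_k$ in (9) and (10). Also, $a_k=r^ke_k$, so $\langle a_k,x_l\rangle=\gamma r^k>0$ for every $l>k$. This gives the conditions on $a_k$, and Lemma 3.1 completes the proof. $\square$

In the class $\mathcal A$, the objective is $\mu$-strongly convex with an $L$-Lipschitz gradient. With exact projections onto $S$, a suitable schedule then reaches relative error $\varepsilon$ in $O(\kappa^{0.786\ldots}\ln(1/\varepsilon))$ iterations [9, Corollary 2]. By Theorems 3.1(d) and 3.3, the worst-case count with linearized constraints has order $\kappa\ln(1/\varepsilon)$, with or without memory.

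## 4 Examples

The exact factors above were obtained in a dimension that grows with $N$. For the algorithm without memory, the order $\kappa$ already appears in the plane.

**Example 4.1.** Let $\kappa\ge49$, $b:=\kappa^{-1/2}$ and $c:=\kappa/3-4$. Let $F(u,v):=(u,\kappa v)$, and let $S$ be the sector of an ellipse given by
$$v-bu\le0,\qquad-v-bu\le0,\qquad u^2+cv^2-1/\kappa\le0.$$
The solution is the origin. The two linear constraints are active there, the LICQ holds, and $\lambda^*=0$. The problem belongs to $\mathcal A$ with $\mu=1$ and $L=\kappa$.

We claim that, for $s\ge1$ and every step length, the algorithm maps $x=s(1,\pm b)$ to
$$x'=s'(1,\mp b),\qquad s':=\frac{(\kappa-3)s+3/(4s)}{\kappa+6}.\tag{14}$$
By symmetry, it suffices to take the upper signs. Substitution shows that the second constraint and the linearization of the third at $x$ are active at $x'$, while the first constraint holds strictly. The normal cone to $S(x)$ at $x'$ is thus generated by $(-b,-1)$ and $(1,cb)$. Since $cb^2<1$, it equals
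$$\{(p_1,p_2)\mid bp_2\le p_1,\ p_2\le cbp_1\}.$$
The vector $-F(x)$ is a positive multiple of $(-b,-1)$. With $r:=s'/s$, the vector $x-x'=s(1-r,(1+r)b)$ lies in the cone whenever $r\le(c-1)/(c+1)$. For $s\ge1$ and $\kappa\ge49$,
$$r\le\frac{\kappa-9/4}{\kappa+6}\le\frac{\kappa-15}{\kappa-9}=\frac{c-1}{c+1},$$
and the claim follows.

By (14), $s'/s>(\kappa-3)/(\kappa+6)$. From $x_0=s_0(1,b)$ with $s_0\ge1$, the algorithm therefore needs at least $\frac{\kappa-3}9\ln s_0$ iterations to enter the open unit ball. For instance, when $\kappa=100$ and $x_0=(1000,100)$, every ratio $s'/s$ exceeds $97/106$, and no choice of step lengths enters that ball in fewer than 78 iterations. Without the constraints, the two steps $t_0=1/\kappa$ and $t_1=1$ reach the same solution exactly.

**Example 4.2.** Replace the third constraint in Example 4.1 by $u^2+cv^2\le0$. Then $S=\{0\}$ and the LICQ fails, but the problem still belongs to $\mathcal A$. The term $3/(4s)$ disappears from (14), and the same argument applies to every $s>0$. Hence
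$$x_k=\Big(\frac{\kappa-3}{\kappa+6}\Big)^ks_0\,\big(1,(-1)^kb\big)$$
for all $k$, all $s_0>0$ and all step lengths. In this degenerate case, the obstruction holds asymptotically on a single problem.

## 5 Conclusions

We have shown that constant step lengths give the best worst-case convergence factor of the outer approximation projection method on the classes $\mathcal V$, $\mathcal Q$ and $\mathcal A$. On $\mathcal G$ they are optimal to leading order in $\kappa$. The reason is that constraints inactive at the solution can fix the iterates for any prescribed number of steps, without affecting the Lagrangian map. For minimization, keeping all earlier linearizations changes the worst-case iteration count by at most a constant factor.

The lower bounds are for a fixed metric and full steps. They do not cover momentum, variable metrics, or a line search along the computed direction as in [3]. Nor do they exclude faster rates whose constants or neighborhoods depend on the inactive constraints. We have not determined the exact factor for $\mathcal G$ at a fixed $\kappa>1$, or the exact constant for the algorithm with memory.
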